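\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{A Sharp Approximation Theorem for Gaussian Feedback Channels without Continuity in the Current Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler--Maruyama scheme turns a continuous-time white Gaussian feedback channel into a discrete-time one. Liu and Han proved that, for Lipschitz encoders, the mutual information converges as the stepsize $\delta$ tends to zero. We remove all continuity assumptions on the encoder's dependence on the current output, and we determine the worst-case rate. On a fixed time interval, let the encoder have linear growth, be Borel in the current output, and have concave moduli of continuity $\omega$ in the past output and $\tau$ in time. Then the error in mutual information is $O(\sqrt{\delta}+\omega(\sqrt{\delta\log(1/\delta)})+\tau(\delta)^2)$, uniformly over finite message sets, and each of the three terms is attained. For Lipschitz encoders the exact worst-case order is $\sqrt{\delta\log(1/\delta)}$. For bounded Borel encoders that depend only on the message and the current output it is $\sqrt{\delta}$, although sampling the true output admits no uniform rate on that class.
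\end{abstract}

\section{Introduction}\label{sec:intro}

The continuous-time white Gaussian channel goes back to Shannon~\cite{sh48}. When the sender can see the output, the usual model~\cite{kzz71,ih93} is the stochastic differential equation
\begin{equation}\label{eq:channel}
Y(t)=\int_0^t g(s,M,Y(s),Y_0^s)\,ds+B(t),\qquad t\in[0,T].
\end{equation}
Here $M$ is a message from a finite set $\cM$, $B$ is a standard Brownian motion independent of $M$, and $g$ is the encoder. We list the current output $Y(s)$ separately from the past $Y_0^s$, because our assumptions on these two arguments will differ.

Liu and Han~\cite{lh18,lh19} attach two discrete-time channels to~\eqref{eq:channel} and a grid $\Delta$ of maximal stepsize $\delta$. The first outputs the samples $Y(\Delta)$. The second outputs the Euler--Maruyama approximation $Y^\Delta(\Delta)$. The encoder of the second uses only discrete-time feedback, so the theory of discrete-time Gaussian feedback channels applies to it. Their \emph{sampling theorem} and \emph{approximation theorem} state that $I(M;Y(\Delta))$ and $I(M;Y^\Delta(\Delta))$, respectively, tend to $I(M;Y_0^T)$ as $\delta\to0$. The approximation theorem~\cite[Theorem 3.6]{lh18} assumes that $g$ has linear growth and is Lipschitz in time and in the whole output path. It gives no rate.

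Under the same assumptions, Han and Shamai~\cite[Theorem 4.3]{hs22} later obtained the rate $O(\delta^{1/2-\varepsilon})$ for evenly spaced sampling. They also observed that the qualitative sampling theorem follows from a classical general argument, which does not appear to yield the approximation theorem. Ng and Han~\cite{nh17} studied the related question for Picard iteration. We know of no rate for the approximation theorem, and of no version that covers a discontinuous encoder such as $\operatorname{sgn}(M-Y(s))$.

In this paper $g$ has linear growth and is only Borel in the current output. It has concave moduli of continuity $\omega$ in the past and $\tau$ in time. For fixed $T$ we prove
\begin{equation}\label{eq:intro}
\big|I(M;Y^\Delta(\Delta))-I(M;Y_0^T)\big|\le C\Big(\sqrt\delta+\omega\big(\sqrt{\delta\log(eT/\delta)}\big)+\tau(\delta)^2\Big),
\end{equation}
where $C$ depends only on $T$ and the growth constant. We also show that none of the three terms can be improved. In particular, a single encoder satisfying the hypotheses of~\cite{lh18} has an error of order $\sqrt{\delta\log(1/\delta)}$ on all fine evenly spaced grids.

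Irregular drifts have been studied extensively in numerical analysis. For bounded measurable Markovian drift, Bencheikh and Jourdain~\cite{bj20} obtain order $1/2$ in total variation for the law at a fixed time. Strong rates are obtained from quadrature estimates by Dareiotis and Gerencs\'er~\cite{dg18} and by Dareiotis, Gerencs\'er and L\^e~\cite{dgl21}. Path-dependent equations are treated by Bao and Shao~\cite{bs18} and by Hamaguchi and Taguchi~\cite{ht24}. The latter find the sharp order $\sqrt{\delta\log(1/\delta)}$ in the L\'evy--Prokhorov metric for bounded Lipschitz drift and constant diffusion.

These results do not give~\eqref{eq:intro}. Mutual information is a nonlinear functional of likelihood ratios, and these contain stochastic integrals such as $\int g(B)\,dB$. The Riemann sums of such integrals converge at no rate that is uniform over bounded $g$, as $g(x)=\sin(x/\varepsilon)$ with $\varepsilon\ll\sqrt\delta$ shows. We therefore cannot compare likelihood ratios path by path, as is done in~\cite{lh18,hs22}. We compare them in law, by a randomized form of Lindeberg's replacement method~\cite{li22}. The cost of each replacement is estimated by switching off the input on a sequence of growing windows around it.

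Section~\ref{sec:prelim} fixes the notation and proves a moment bound. Section~\ref{sec:results} states the results, and Section~\ref{sec:app} applies them to optimization over encoders. The proofs occupy Sections~\ref{sec:upper} and~\ref{sec:lower}.

\section{Notations and Preliminaries}\label{sec:prelim}

Fix $T,L>0$. Until Section~\ref{sec:lower}, constants $C$ depend only on $L$ and $T$, and constants $C_q$ may also depend on $q$. Logarithms are natural. For $\varphi\in C[0,T]$, we write $\|\varphi\|$ for the sup-norm and $\varphi_0^t=\varphi(\cdot\wedge t)$ for the stopped path. A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$; the zero function is allowed. A modulus $\omega$ is subadditive, and $\omega(r)\le(1+r/\rho)\omega(\rho)$ for $r\ge0$ and $\rho>0$.

For a grid $\Delta=\{0=t_0<\dots<t_n=T\}$, set
\[
\delta=\max_j(t_{j+1}-t_j),\qquad \rho=\sqrt{\delta\log(eT/\delta)},\qquad \kappa(t)=t_j\ \text{ for }t\in[t_j,t_{j+1}).
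\]
We write $\varphi(\Delta)=(\varphi(t_j))_j$, and $\Pi\varphi$ for the linear interpolation of these values. The evenly spaced grid with $n$ steps is $\Delta_n$, and the corresponding objects are $\delta_n=T/n$, $\rho_n$ and $\Pi_n$.

Most computations take place on a reference space. It carries a Brownian motion $W$ and independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, independent of $W$. Let $\cF_t$ be the completed $\sigma$-algebra generated by $W_0^t$ and all the $U_i$. For a random array $H$, we write
\[
H=\cO(u)\quad\text{if every entry of $H$ has $L^q$-norm at most $C_qu$, for every }q<\infty.
\]
For example, the reflection principle and a union bound give
\begin{equation}\label{eq:osc}
\sup_{|t-s|\le\delta}|W_t-W_s|=\cO(\rho).
\end{equation}
The sum of the entrywise products of two arrays is denoted by $H\cdot H'$.

A family $\gamma=(\gamma_t(m))_{m\in\cM}$ of progressively measurable processes is \emph{admissible} if $|\gamma_t(m)|\le(2L+2)(1+\|W_0^t\|)$. Its log-likelihood vector $\Lambda(\gamma)\in\R^{\cM}$ is given by
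\[
\Lambda_m(\gamma)=\int_0^T\gamma_t(m)\,dW_t-\frac12\int_0^T\gamma_t(m)^2\,dt.
\]
Let $\gamma,\gamma'$ be admissible. Suppose that $\gamma_t-\gamma'_t=\cO(u)$ uniformly in $t$, and that the difference vanishes outside a deterministic set of times of measure $w$. Then the Burkholder--Davis--Gundy (BDG) inequality gives
\begin{equation}\label{eq:bdg}
\Lambda(\gamma)-\Lambda(\gamma')=\cO(u\sqrt w).
\end{equation}

Let $\mu$ be the law of $M$, and write $\langle f\rangle=\sum_m\mu_mf_m$. Define
\[
Z=\langle e^\lambda\rangle,\qquad \Phi(\lambda)=\langle\lambda e^\lambda\rangle-Z\log Z,\qquad \cI(\gamma)=\EX\,\Phi(\Lambda(\gamma)).
\]
Suppose that, given $M=m$, an observation has density $e^{\Lambda_m(\gamma)}$ with respect to the law of $W$ or of $W(\Delta)$. Then its mutual information with $M$ is $\cI(\gamma)$. The next lemma is the reason our constants do not depend on $\cM$ or $\mu$.

\begin{lem}\label{lem:moments}
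There are $p>1$ and $C$, depending only on $L,T$, with the following property. If $\gamma,\gamma'$ are admissible, $\theta\in[0,1]$ and $\lambda=\theta\Lambda(\gamma)+(1-\theta)\Lambda(\gamma')$, then
\[
\sum_{m_1,\dots,m_r}\big\|\partial_{m_1}\cdots\partial_{m_r}\Phi(\lambda)\big\|_{L^p}\le C,\qquad r=1,2,3,4.
\]
\end{lem}

\begin{proof}
For $s\in[-1,2]$ we have $s\Lambda_m(\gamma)=\Lambda_m(s\gamma)+\frac12s(s-1)\int_0^T\gamma_t(m)^2dt$. Since $\gamma$ has linear growth, $e^{\Lambda_m(s\gamma)}$ is a probability density. This is Bene\v{s}' criterion~\cite[Corollary 3.5.16]{ks91}, applied conditionally on the $U_i$. Under the new measure, $B'=W-s\int_0^\cdot\gamma_t(m)dt$ is a Brownian motion, and Gronwall's inequality gives $1+\|W\|\le e^{(4L+4)T}(1+\|B'\|)$. As $\|B'\|$ has Gaussian tails, there is $\varepsilon_0\in(0,1)$, depending only on $L,T$, such that
\begin{equation}\label{eq:expmom}
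\EX e^{s\lambda_m}\le C\qquad(-\varepsilon_0\le s\le1+\varepsilon_0).
\end{equation}
We have shown this for $\theta\in\{0,1\}$, and convexity gives the other values. Jensen's inequality then yields $\EX Z^{\pm\varepsilon_0}\le C$. Hence $\lambda_m$ and $\log Z$ are $\cO(1)$.

We have $\partial_m\Phi=\mu_me^{\lambda_m}(\lambda_m-\log Z)$. By induction, the array $\Phi^{(r)}$ of $r$th derivatives is a linear combination, with universal coefficients, of arrays of two kinds.

The first kind is diagonal, with entries $\partial_m\Phi$. It satisfies the bound for $p<1+\varepsilon_0$, by H\"older's inequality.

The second kind corresponds to a partition of the $r$ index positions into $d$ classes. Its entries vanish unless the indices agree within each class, and then they equal $Z^{1-d}\prod_{j=1}^d\mu_{m_j}e^{\lambda_{m_j}}$. By Jensen's inequality for $\mu^{\otimes d}$, the $p$th power of the sum of their $L^p$-norms is at most
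\[
\EX\big[Z^{p(1-d)}\langle e^{p\lambda}\rangle^d\big]\le\EX\big[Z^{-(p-1)(d-1)}\langle e^{(1+d(p-1))\lambda}\rangle\big].
\]
The displayed inequality is Jensen's inequality for the weights $\mu_me^{\lambda_m}/Z$. For $p$ close to $1$, the last expectation is bounded by H\"older's inequality, \eqref{eq:expmom} and $\EX Z^{-\varepsilon_0}\le C$.
\end{proof}

Consequently, for $\lambda$ as in the lemma and $1\le r\le4$,
\begin{equation}\label{eq:holder}
H=\cO(u)\quad\Longrightarrow\quad|\EX[\Phi^{(r)}(\lambda)\cdot H]|\le Cu.
\end{equation}
Because convex combinations are allowed, this also controls the integral remainder in Taylor's formula. In particular, if $H=\cO(u)$ and $\Lambda(\gamma)-\Lambda(\gamma')=\cO(u')$, then
\begin{equation}\label{eq:swap}
\big|\EX\big[\big(\Phi^{(r)}(\Lambda(\gamma))-\Phi^{(r)}(\Lambda(\gamma'))\big)\cdot H\big]\big|\le Cuu',\qquad 0\le r\le3.
\end{equation}
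Taking $r=0$, $H=1$ and $\gamma'=0$ shows that $|\cI(\gamma)|\le C$.

\section{A Sharp Approximation Theorem}\label{sec:results}

Let $\omega$ and $\tau$ be moduli. We denote by $\cE(L,\omega,\tau)$ the class of pairs $(M,g)$ in which $M$ has any law on any finite set $\cM$, and $g:[0,T]\times\cM\times\R\times C[0,T]\to\R$ is a Borel function with the following properties.
\begin{itemize}
\item[(A)] \textbf{Linear growth:} $|g(t,m,x,\varphi)|\le L(1+|x|+\|\varphi\|)$.
\item[(B)] \textbf{Continuity in the past:} $|g(t,m,x,\varphi)-g(t,m,x,\psi)|\le\omega(\|\varphi-\psi\|)$.
\item[(C)] \textbf{Continuity in time:} $|g(t,m,x,\varphi)-g(s,m,x,\varphi)|\le\tau(|t-s|)$.
\end{itemize}
No continuity in $x$ is required. Conditions (d)--(e) of~\cite{lh18} are the special case in which $g$ does not depend on $x$ and $\omega(r)=\tau(r)=Lr$.

By (A) and Girsanov's theorem, \eqref{eq:channel} has a weak solution that is unique in law; see~\cite[Section 5.3]{ks91} and~\cite[Chapter 7]{ls01}. Given $M=m$, its density with respect to Wiener measure is $e^{\Lambda_m(\gamma^*)}$, where
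\begin{equation}\label{eq:true}
\gamma^*_t(m)=g(t,m,W_t,W_0^t).
\end{equation}
Thus $I(M;Y_0^T)=\cI(\gamma^*)$.

\subsection{The Upper Bound}

We use the same scheme as~\cite{lh18}. Set $Y^\Delta(0)=0$ and
\[
Y^\Delta(t_{j+1})=Y^\Delta(t_j)+\int_{t_j}^{t_{j+1}}g\big(s,M,Y^\Delta(t_j),(Y^\Delta)_0^{t_j}\big)\,ds+B(t_{j+1})-B(t_j),
\]
and interpolate linearly between grid points. Define
\[
\err(\Delta)=I(M;Y^\Delta(\Delta))-I(M;Y_0^T).
\]

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $L$ and $T$, such that for all moduli $\omega,\tau$, every $(M,g)\in\cE(L,\omega,\tau)$ and every grid $\Delta$,
\[
|\err(\Delta)|\le C\Big(\sqrt\delta+\omega\big(\sqrt{\delta\log(eT/\delta)}\big)\Big)+\frac T2\,\tau(\delta)^2.
\]
\end{thm}

\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\begin{rem}
Measurability in the past would not suffice, even for convergence. Let $M$ be uniform on $\{-1,1\}$. Let $g=0$ if $\varphi$ is piecewise linear with finitely many pieces, and $g=m$ otherwise. Such paths form a $\sigma$-compact set, so $g$ is Borel. Then $Y(t)=Mt+B(t)$, whereas $Y^\Delta$ is independent of $M$ for every $\Delta$.
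\end{rem}

\subsection{The Lower Bounds}

\begin{thm}\label{thm:lower}
Given $L,T,\omega,\tau$, there is $c>0$ such that the following hold, each with an equiprobable binary message and an encoder satisfying (A)--(C).

1) For every large $n$ there is an encoder of the form $g(m,x)$, bounded by $L$, with $\err(\Delta_n)\le-c\sqrt{\delta_n}$.

2) If neither $\omega$ nor $\tau$ vanishes identically, there is a single encoder of the form $g(t,m,\varphi)$, bounded by $L$, with $\err(\Delta_n)\ge c\,\omega(\rho_n)$ for all large $n$.

3) For every large $n$ there is an encoder of the form $g(t,m)$ with $\err(\Delta_n)\le-c\,\tau(\delta_n)^2$.

Consequently, if $\tau$ does not vanish identically, then as $n\to\infty$,
\[
\sup_{(M,g)\in\cE(L,\omega,\tau)}|\err(\Delta_n)|\asymp\sqrt{\delta_n}+\omega(\rho_n)+\tau(\delta_n)^2.
\]
\end{thm}

\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{rem}
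For $\omega(r)=\tau(r)=Lr$, the encoder in 2) satisfies Conditions (d)--(e) of~\cite{lh18}. The exact worst-case order under those conditions is therefore $\sqrt{(\log n)/n}$. The estimate $\EX\|Y^\Delta-Y\|^2\le C\delta$ stated in~\cite[Lemma 3.5]{lh18} might suggest the order $n^{-1/2}$. However, that estimate needs an additional factor $\log(1/\delta)$ already for $g=0$. We do not use it.
\end{rem}

Theorem~\ref{thm:upper} has no counterpart for sampling.

\begin{prop}\label{prop:sampling}
Let $M$ be uniform on $\{0,1\}$. There are a constant $c_0>0$ and encoders $g_\varepsilon(m,x)$, bounded by $L$, such that for every fixed grid $\Delta$,
\[
I(M;Y_0^T)\to c_0\quad\text{and}\quad I(M;Y(\Delta))\to0\qquad\text{as }\varepsilon\to0.
\]
\end{prop}

\begin{proof}
See Section~\ref{sec:sampling}.
\end{proof}

\section{Applications}\label{sec:app}

Convergence for each fixed encoder does not justify exchanging the limit $\delta\to0$ with an optimization over encoders. The bound of Theorem~\ref{thm:upper} is uniform, so taking suprema gives the following.

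\begin{cor}
For every nonempty family $\mathcal H\subset\cE(L,\omega,\tau)$ and every grid $\Delta$,
\[
\Big|\sup_{\mathcal H}I(M;Y^\Delta(\Delta))-\sup_{\mathcal H}I(M;Y_0^T)\Big|\le C\big(\sqrt\delta+\omega(\rho)+\tau(\delta)^2\big).
\]
\end{cor}

As an example, suppose that the feedback link delivers only a quantized value $Q(Y(t))$, and that the sender transmits $h(t,M,Q(Y(t)))$. Assume that $|h|\le L$, and that $h$ is H\"older continuous in $t$ with exponent $1/4$ and constant $L$. Such encoders are typically discontinuous in the output, so the approximation theorem of~\cite{lh18} does not apply to them. They satisfy (A)--(C) with $\omega=0$ and $\tau(r)=Lr^{1/4}$, for every Borel quantizer $Q$.

Hence the largest mutual information over $[0,T]$ differs by at most $C\sqrt\delta$ from its discrete-time counterpart. The optimization may include the message set, its law, $h$ and the quantizer. Moreover, an encoder that is $\varepsilon$-optimal for the discrete-time problem is $(\varepsilon+C\sqrt\delta)$-optimal in continuous time.

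\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Steps 1 and 2 deal with time and with the past. Steps 3 to 5 deal with the current output.

\medskip\noindent\textbf{Step 1.} We first remove the time averaging in the scheme. Let
\[
\tilde\gamma_t(m)=g\big(t,m,W_{\kappa(t)},(\Pi W)_0^{\kappa(t)}\big),
\]
and let $\bar\gamma$ be the average of $\tilde\gamma$ over each step. Both are admissible. The Gaussian transition densities of the scheme show that $I(M;Y^\Delta(\Delta))=\cI(\bar\gamma)$. We claim that
\begin{equation}\label{eq:step1}
0\le\cI(\tilde\gamma)-\cI(\bar\gamma)\le\frac T2\tau(\delta)^2.
\end{equation}

Fix $m$ and put $f=\tilde\gamma(m)-\bar\gamma(m)$. This process is determined by $W(\Delta)$, integrates to zero over each step, and is bounded by $\tau(\delta)$. Therefore
\[
R:=\Lambda_m(\tilde\gamma)-\Lambda_m(\bar\gamma)=\int_0^Tf\,dW-\frac12\int_0^Tf^2dt,
\]
and given $W(\Delta)$ the stochastic integral is centered Gaussian with variance $\int f^2dt$. It follows that $\EX[e^R|W(\Delta)]=1$ and $\EX[Re^R|W(\Delta)]=\frac12\int f^2dt$.

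Passing from $\bar\gamma$ to $\tilde\gamma$ thus increases $\EX\langle\Lambda e^\Lambda\rangle$ by at most $T\tau(\delta)^2/2$. By conditional Jensen, it does not decrease $\EX[Z\log Z]$. This proves the upper bound in~\eqref{eq:step1}. The lower bound also follows from conditional Jensen, because $\Phi$ is convex as a function of $(e^{\lambda_m})_m$.

\medskip\noindent\textbf{Step 2.} We next make the encoder smooth in the past. Both mutual informations are at most $C$, so we may assume that $\omega(\rho)\le1$. Put $\ell=\omega(\rho)/\rho$. For $z\in\R^{n+1}$, let $\hat z$ be the piecewise linear path with values $z$ on $\Delta$. Define
\[
G_0(t,m,x,z)=\inf_{z'\in\mathbb Q^{n+1}}\big\{g(t,m,x,\hat z')+\ell|z-z'|_\infty\big\}.
\]
This function is Borel, and it is $\ell$-Lipschitz in $z$ for $|\cdot|_\infty$. Since $\omega(r)\le\omega(\rho)+\ell r$, it lies within $\omega(\rho)$ of $g(t,m,x,\hat z)$. Convolve it in $z$ with a smooth probability density supported in $\{|z|_\infty\le\rho\}$. The result $G$ has bounded $z$-derivatives of every positive order, and
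\begin{equation}\label{eq:G}
\sum_{j}|\partial_{z_j}G|\le\ell,\qquad|G(t,m,x,z)-g(t,m,x,\hat z)|\le2\omega(\rho).
\end{equation}

Let $S_t=(W_{t_j\wedge\kappa(t)})_{j=0}^n$, so that $\hat S_t=(\Pi W)_0^{\kappa(t)}$. Define the admissible families
\[
\alpha_t(m)=G(t,m,W_t,S_t),\qquad\beta_t(m)=G(t,m,W_{\kappa(t)},S_t).
\]
By~\eqref{eq:osc}, $\|W_0^t-\hat S_t\|=\cO(\rho)$. Hence (B) and~\eqref{eq:G} show that $\gamma^*_t-\alpha_t$ and $\tilde\gamma_t-\beta_t$ are $\cO(\omega(\rho))$. By~\eqref{eq:bdg} and~\eqref{eq:swap},
\[
|\cI(\gamma^*)-\cI(\alpha)|+|\cI(\tilde\gamma)-\cI(\beta)|\le C\omega(\rho).
\]
Since $\ell\sqrt\delta\le\omega(\rho)$, it remains to prove that
\begin{equation}\label{eq:goal}
|\cI(\beta)-\cI(\alpha)|\le C(1+\ell)\sqrt\delta.
\end{equation}

\medskip\noindent\textbf{Step 3.} We now replace $\alpha$ by $\beta$ on randomly chosen blocks. Group consecutive steps into blocks $K_1,\dots,K_N$ with lengths in $[\delta,3\delta]$. To do so, close a block as soon as its length reaches $\delta$, and attach any remainder to the last block. Then $N\le T/\delta$.

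For $\theta\in[0,1]$, let $\gamma^\theta$ equal $\beta$ on $K_i$ if $U_i\le\theta$, and $\alpha$ on $K_i$ otherwise. Write $\gamma=\gamma^\theta$ and $\Lambda=\Lambda(\gamma)$. For an interval $J$, let
\[
\Lambda^J=\Lambda(\gamma\one_{J^c})
\]
be the log-likelihood vector with the input switched off on $J$. The function $\theta\mapsto\cI(\gamma^\theta)$ is a polynomial that equals $\cI(\alpha)$ at $0$ and $\cI(\beta)$ at $1$. Differentiating the product Bernoulli weights, as in the Margulis--Russo formula, gives
\[
\frac d{d\theta}\cI(\gamma^\theta)=\sum_i\EX\Big[\Phi\big(\Lambda^{K_i}+\Lambda(\beta\one_{K_i})\big)-\Phi\big(\Lambda^{K_i}+\Lambda(\alpha\one_{K_i})\big)\Big].
\]

Introduce the arrays
\begin{gather*}
X_i=\int_{K_i}(\beta-\alpha)\,dW,\qquad V_i=\int_{K_i}(\beta^{\otimes2}-\alpha^{\otimes2})\,dt,\\
R_i=\Big(\int_{K_i}\beta\,dW\Big)^{\otimes2}-\Big(\int_{K_i}\alpha\,dW\Big)^{\otimes2}-V_i,
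\end{gather*}
and put $\Psi=\frac12(\Phi''-\operatorname{diag}\Phi')$. Expand each summand to second order around $\Lambda^{K_i}$. The stochastic integrals over $K_i$ are $\cO(\sqrt\delta)$, and the time integrals are $\cO(\delta)$. By~\eqref{eq:holder}, the terms of higher order contribute at most $C\delta^{3/2}$ per block. Thus, up to an error of at most $C\sqrt\delta$, the derivative equals
\begin{equation}\label{eq:three}
\sum_i\EX[\Phi'(\Lambda^{K_i})\cdot X_i]+\sum_i\EX[\Psi(\Lambda^{K_i})\cdot V_i]+\frac12\sum_i\EX[\Phi''(\Lambda^{K_i})\cdot R_i].
\end{equation}
We will bound each of these sums by $C(1+\ell)\sqrt\delta$, uniformly in $\theta$.

\medskip\noindent\textbf{Step 4.} We prove three estimates on windows around the blocks. Let $k_i$ be the largest integer with $2^{k_i}\le\min(i,N+1-i)$. For $0\le k\le k_i$, set
\[
J_{i,k}=\bigcup_{|j-i|<2^k}K_j=[a_{i,k},b_{i,k}),\qquad w_k=2^k\delta\le T.
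\]
Then $J_{i,0}=K_i$, and $J_{i,k}$ has length at most $6w_k$. For $k\ge1$, the block $K_i$ is at distance at least $w_k/2$ from both ends of $J_{i,k}$. For $k\ge1$ we also define
\[
\cG_{i,k}=\cF_0\vee\sigma\big(W_t:t\notin(a_{i,k},b_{i,k})\big).
\]
In the next three lemmas $k$ is fixed and omitted from the notation. Sums may run over any set of indices $i$ with $k_i\ge k$. By~\eqref{eq:bdg},
\begin{equation}\label{eq:off}
\Lambda-\Lambda^{J_i}=\cO(\sqrt w).
\end{equation}

The first lemma replaces regularity in $x$ by the regularity in time of a Gaussian density. This is the idea behind the quadrature estimates of~\cite{dg18,dgl21}. Here we condition on both ends of the window, which also makes the stochastic integral small.

\begin{lem}\label{lem:bridge}
Let $k\ge1$. Let $f(t,x)$ be an $\cF_{a_i}$-measurable random Borel function such that $f(t,W_s)=\cO(u)$ uniformly for $s,t\in K_i$. Then
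\begin{align*}
\EX\Big[\int_{K_i}\big(f(t,W_{\kappa(t)})-f(t,W_t)\big)\,dW_t\,\Big|\,\cG_i\Big]&=\cO(u\delta^2w^{-3/2}),\\
\EX\Big[\int_{K_i}\big(f(t,W_{\kappa(t)})-f(t,W_t)\big)\,dt\,\Big|\,\cG_i\Big]&=\cO(u\delta^2w^{-1}).
\end{align*}
\end{lem}

\begin{proof}
We omit the index $i$. Given $\cG$, the process $W$ is a Brownian bridge on $[a,b]$. In the filtration $\cG\vee\cF_t$ it satisfies $dW_t=D_t\,dt+d\widetilde W_t$ on $[a,b)$, where $\widetilde W$ is a Brownian motion and $D_t=(W_b-W_t)/(b-t)$. Since $dD_t=-d\widetilde W_t/(b-t)$, the process $D$ is a martingale on $[a,b)$. The first conditional expectation therefore equals
\[
\int_K\big(h_t(\kappa(t))-h_t(t)\big)\,dt,\qquad h_t(s)=\EX[f(t,W_s)D_s|\cG]=\int f(t,x)\frac{W_b-x}{b-s}\pi_s(x)\,dx.
\]
Here $\pi_s(x)=p_{s-a}(x-W_a)p_{b-s}(W_b-x)/p_{b-a}(W_b-W_a)$, and $p_r$ is the centered Gaussian density of variance $r$.

Put $\Theta(x)=1+(|x-W_a|+|W_b-x|)/\sqrt w$. For $s\in K$, both $s-a$ and $b-s$ lie in $[w/2,6w]$. Differentiation gives
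\[
|\partial_s\pi_s(x)|\le Cw^{-1}\Theta(x)^2\pi_s(x),\qquad
\Big|\partial_s\Big(\frac{W_b-x}{b-s}\pi_s(x)\Big)\Big|\le Cw^{-3/2}\Theta(x)^3\pi_s(x).
\]
Since $\Theta(W_s)=\cO(1)$, we obtain
\[
|h_t(\kappa(t))-h_t(t)|\le Cw^{-3/2}\int_{\kappa(t)}^t\EX\big[|f(t,W_s)|\Theta(W_s)^3\,\big|\,\cG\big]ds=\cO(u\delta w^{-3/2}).
\]
Integration over $K$ proves the first claim. The same computation without the factor $D_s$ proves the second.
\end{proof}

The second lemma gains a factor $\sqrt w$ over the termwise bound when the terms are martingale increments.

\begin{lem}\label{lem:mart}
Let $k\ge0$ and $F\in\{\Phi',\Phi''\}$. Suppose that each array $H_i=\cO(u)$ is $\cF_{b_i}$-measurable and satisfies $\EX[H_i|\cF_{a_i}]=0$. Then
\[
\Big|\sum_i\EX[F(\Lambda^{J_i})\cdot H_i]\Big|\le Cu\sqrt w/\delta.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:swap} and~\eqref{eq:off}, replacing every $\Lambda^{J_i}$ by $\Lambda$ costs at most $CNu\sqrt w$. Split the indices into residue classes modulo $2^{k+1}$. Within a class the windows are disjoint, so the $H_i$ are martingale differences. By Burkholder's inequality, the sum over a class with $N'$ members is $\cO(u\sqrt{N'})$. The Cauchy--Schwarz inequality over the classes gives
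\[
\sum_iH_i=\cO\big(u\sqrt{2^kN}\big)=\cO(u\sqrt w/\delta).
\]
Now apply~\eqref{eq:holder}.
\end{proof}

Although the input is switched off on $J_i$, the vector $\Lambda^{J_i}$ is not $\cG_i$-measurable, because later inputs remember the output inside $J_i$. The third lemma controls this memory. It uses the fact that the total influence of all past samples is at most $\ell$.

\begin{lem}\label{lem:memory}
Let $k\ge1$, $F\in\{\Phi',\Psi\}$ and $H_i=\cO(u)$. Then
\[
\Big|\sum_i\EX\big[F(\Lambda^{J_i})\cdot(H_i-\EX[H_i|\cG_i])\big]\Big|\le C\ell uw/\delta.
\]
\end{lem}

\begin{proof}
We use the Gaussian covariance identity; see~\cite[Section 2.9]{np12}. Let $\zeta$ be a standard Gaussian vector, let $h(\zeta)$ have all moments, and let $Q_t$ be the Ornstein--Uhlenbeck semigroup. Then
\begin{equation}\label{eq:cov}
\operatorname{Cov}(f(\zeta),h(\zeta))=\EX[\nabla f(\zeta)\cdot v(\zeta)],\qquad v=\int_0^\infty\nabla Q_th\,dt.
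\end{equation}
Mehler's formula gives $|\nabla Q_th|\le(e^{2t}-1)^{-1/2}(Q_th^2)^{1/2}$. Hence $\||v|\|_{L^q}\le\frac\pi2\|h\|_{L^q}$ for $q\ge2$, in every dimension. By density, \eqref{eq:cov} holds for each $C^1$ function $f$ such that $f$ and $|\nabla f|$ lie in $L^{p_1}$ for some $p_1>1$.

The values of $W$ at the grid points in $(a_i,b_i)$ can be written as a $\cG_i$-measurable vector plus $\Sigma_i\zeta_i$. Here $\zeta_i$ is standard Gaussian, $\cF_{b_i}$-measurable and independent of $\cG_i$. The matrix $\Sigma_i$ is deterministic, and its rows have norm at most $\sqrt{6w}$. Given $\cG_i$, the vector $\Lambda^{J_i}$ is a function of $\zeta_i$, which enters only through the argument $S_t$ of $G$ at times $t\ge b_i$. Write $\nabla_i$ for the gradient in $\zeta_i$.

If an integrand is smooth in a finite-dimensional parameter, with bounded derivatives of all positive orders, then its It\^o integral has a smooth version that may be differentiated under the integral sign~\cite[Chapter 3]{ku90}. We apply this on $[b_i,T]$ and then substitute the $\cF_{b_i}$-measurable parameter $\zeta_i$. This gives
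\[
\nabla_i\Lambda_m^{J_i}=\int_{b_i}^T\nabla_i\gamma_t(m)\,\big(dW_t-\gamma_t(m)\,dt\big),\qquad
|\nabla_i\gamma_t(m)|\le\sqrt{6w}\sum_{j:\,t_j\in(a_i,b_i)}|\partial_{z_j}G|.
\]
For fixed $t$ and $m$, the derivatives of $G$ are evaluated at the same point for all $i$. Each grid point lies in at most $2^{k+1}$ windows. Therefore~\eqref{eq:G} yields
\[
\one_{\{t\ge b_i\}}|\nabla_i\gamma_t(m)|^2\le6w\ell^2,\qquad\sum_i\one_{\{t\ge b_i\}}|\nabla_i\gamma_t(m)|^2\le6w\,2^{k+1}\ell^2.
\]
The BDG constants for martingales in Euclidean space do not depend on the dimension, so
\begin{equation}\label{eq:grad}
|\nabla_i\Lambda_m^{J_i}|=\cO(\ell\sqrt w),\qquad\Big(\sum_i|\nabla_i\Lambda_m^{J_i}|^2\Big)^{1/2}=\cO\big(\ell\sqrt{2^kw}\big).
\end{equation}

In the sum to be estimated, we may replace $H_i$ by $\EX[H_i|\cG_i,\zeta_i]$. Apply~\eqref{eq:cov} to each entry, conditionally on $\cG_i$. The required integrability follows from Lemma~\ref{lem:moments} and~\eqref{eq:grad}. Each entry $\mathbf m$ of $H_i$ produces a vector $v_i(\mathbf m)$ with $|v_i(\mathbf m)|=\cO(u)$, and the sum becomes
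\[
\sum_i\EX[F'(\Lambda^{J_i})\cdot H'_i],\qquad H'_i(\mathbf m,m')=v_i(\mathbf m)\cdot\nabla_i\Lambda^{J_i}_{m'}=\cO(\ell u\sqrt w).
\]
By~\eqref{eq:swap} and~\eqref{eq:off}, replacing every $F'(\Lambda^{J_i})$ by $F'(\Lambda)$ costs at most $CN\ell uw$. The Cauchy--Schwarz inequality and~\eqref{eq:grad} give
\[
\sum_iH'_i=\cO\big(u\sqrt N\,\ell\sqrt{2^kw}\big)=\cO(\ell uw/\delta),
\]
and~\eqref{eq:holder} finishes the proof.
\end{proof}

\medskip\noindent\textbf{Step 5.} Finally, we sum over the window sizes. By the It\^o isometry, the arrays $R_i=\cO(\delta)$ satisfy the hypotheses of Lemma~\ref{lem:mart} with $k=0$. So the third sum in~\eqref{eq:three} is at most $C\sqrt\delta$ in absolute value.

For the other two sums, let $(F,H_i)$ be either $(\Phi',X_i)$ or $(\Psi,V_i)$. We omit the index $i$ except in $k_i$ and $K_i$. Set $H^{(0)}=H$. For $1\le k\le k_i$, let $H^{(k)}$ be obtained from $H$ by replacing $S_t$ with $S_{a_k}$ in both $\alpha$ and $\beta$. Let $\cG_0$ be the full $\sigma$-algebra, and put
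\[
F_k=F(\Lambda^{J_k}),\qquad\xi_k=\EX[H^{(k)}|\cG_k],\qquad\eta_k=\EX[H^{(k+1)}|\cG_k].
\]
Then $\xi_0=H$ and $\xi_{k+1}=\EX[\eta_k|\cG_{k+1}]$. We have the telescoping identity
\begin{equation}\label{eq:tele}
F_0\cdot H=F_{k_i}\cdot\xi_{k_i}+\sum_{k<k_i}\Big[F_k\cdot(\xi_k-\eta_k)+(F_k-F_{k+1})\cdot\eta_k+F_{k+1}\cdot(\eta_k-\xi_{k+1})\Big].
\end{equation}

Let $u_k=\delta^2w_k^{-3/2}$ if $H=X$, and $u_k=\delta^2w_k^{-1}$ if $H=V$. We claim that
\begin{equation}\label{eq:sizes}
\xi_k=\cO(u_k),\qquad\eta_k=\cO(u_k),\qquad\xi_k-\eta_k=\cO(\ell\sqrt{w_k}\,u_k).
\end{equation}
Indeed, $|S_t-S_a|_\infty\le\sup_{a\le s\le t}|W_s-W_a|$ for every grid point $a\le t$. For $k=0$, the claim follows from this, \eqref{eq:G} and the BDG inequality. For $k\ge1$ and $H=X$, apply Lemma~\ref{lem:bridge} to $G(t,m,x,S_{a_k})$ and to $G(t,m,x,S_{a_{k+1}})$ with $u=1$, and to their difference with $u=\ell\sqrt{w_k}$. For $H=V$, do the same with $G(t,m,\cdot)G(t,m',\cdot)$ in place of $G(t,m,\cdot)$.

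Fix $k$. Take the expectation of each of the three terms in the bracket in~\eqref{eq:tele}, and sum over the $i$ with $k_i>k$. We show that each of the three sums has absolute value at most
\begin{equation}\label{eq:scale}
C(1+\ell)\,\delta/\sqrt{w_k}=C(1+\ell)\sqrt\delta\,2^{-k/2}.
\end{equation}

\emph{The third term.} Lemma~\ref{lem:memory} at level $k+1$ gives the bound $C\ell u_kw_k/\delta$. In both cases $u_k\le C\delta^2w_k^{-3/2}$, so~\eqref{eq:scale} holds.

\emph{The first two terms for $H=V$.} By~\eqref{eq:holder}, \eqref{eq:swap} and~\eqref{eq:sizes}, each sum is at most $CN(1+\ell)\sqrt{w_k}\,u_k$, which gives~\eqref{eq:scale}.

\emph{The first term for $H=X$.} Each $H^{(j)}$ is a stochastic integral over $K_i$. It is therefore $\cF_{b_k}$-measurable and has conditional mean zero given $\cF_{a_k}$. Conditioning on $\cG_k$ preserves both properties. For $k\ge1$, this is because $\cG_k$ is generated by $\cF_{a_k}$, by $W_{b_k}$, and by the increments after $b_k$, which are independent of $\cF_{b_k}$. So $\xi_k$ and $\eta_k$ have both properties. Lemma~\ref{lem:mart} applied to $\xi_k-\eta_k$ gives the bound $C\ell u_kw_k/\delta$, as required.

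\emph{The second term for $H=X$.} We have
\[
\Lambda^{J_k}-\Lambda^{J_{k+1}}=E_-+E_++\cO(w_k),\qquad E_-=\int_{a_{k+1}}^{a_k}\gamma\,dW,\quad E_+=\int_{b_k}^{b_{k+1}}\gamma\,dW,
\]
with $E_\pm=\cO(\sqrt{w_k})$. Taylor's formula and~\eqref{eq:holder} give
\[
\Big|\EX[(F_k-F_{k+1})\cdot\eta_k]-\EX\big[\Phi''(\Lambda^{J_{k+1}})\cdot\big(\eta_k\otimes(E_-+E_+)\big)\big]\Big|\le Cw_ku_k.
\]
These errors add up to at most $Cw_ku_k/\delta$. The array $\eta_k\otimes(E_-+E_+)$ is $\cO(\sqrt{w_k}\,u_k)$ and $\cF_{b_{k+1}}$-measurable. It has conditional mean zero given $\cF_{a_{k+1}}$, since
\[
\EX[\eta_k\otimes E_-|\cF_{a_k}]=0\qquad\text{and}\qquad\EX[\eta_k\otimes E_+|\cF_{b_k}]=0.
\]
Lemma~\ref{lem:mart} at level $k+1$ bounds the remaining sum by $Cw_ku_k/\delta$. This proves~\eqref{eq:scale} in all cases.

The bounds~\eqref{eq:scale} add up over $k$ to at most $C(1+\ell)\sqrt\delta$. It remains to treat the first term on the right of~\eqref{eq:tele}. At most $2^{k+1}$ indices $i$ have $k_i=k$, so
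\[
\sum_i|\EX[F_{k_i}\cdot\xi_{k_i}]|\le C\sum_{k\ge0}2^k\delta^2w_k^{-3/2}\le C\sqrt\delta.
\]
Thus~\eqref{eq:three} is at most $C(1+\ell)\sqrt\delta$ in absolute value. Integrating over $\theta\in[0,1]$ proves~\eqref{eq:goal}, and with it the theorem.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:sampling}}\label{sec:lower}

In this section constants may also depend on $\omega$ and $\tau$. The last assertion of Theorem~\ref{thm:lower} follows from 1)--3) and Theorem~\ref{thm:upper}.

\subsection{Proof of 1)}

We let the encoder oscillate on the spatial scale of one step, and we expand both mutual informations by the corrector method of periodic homogenization~\cite{blp78}. Let $M$ be uniform on $\{0,1\}$, let $A=L/2$, and for $0<\varepsilon\le1$ set
\begin{equation}\label{eq:geps}
g_\varepsilon(m,x)=m\,\sigma(x/\varepsilon),\qquad\sigma(x)=A(\cos x+\sin2x).
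\end{equation}
Then $\sigma^2=A^2(1+q)$, where $q(x)=\sin x+\frac12\cos2x+\sin3x-\frac12\cos4x$.

We treat two cases together. In the \emph{continuous case}, $x_t=W_t/\varepsilon$. In the \emph{discrete case}, $x_t=W_{\kappa(t)}/\varepsilon$ on the grid $\Delta_n$, and $\varepsilon=\sqrt{\delta_n}$. In both, put
\[
\lambda_t=\int_0^t\sigma(x_s)\,dW_s-\frac12\int_0^t\sigma(x_s)^2ds.
\]
The mutual information of the true channel, respectively of the approximated one, is $\EX\Phi_0(\lambda_T)$, where
\[
\Phi_0(\lambda)=\frac{\lambda e^\lambda}2-\frac{1+e^\lambda}2\log\frac{1+e^\lambda}2,\qquad\Phi_0''-\Phi_0'=\frac{e^\lambda}{2(1+e^\lambda)}.
\]

Let $u(t,\lambda)=\EX\Phi_0(\lambda+AW_{T-t}-A^2(T-t)/2)$ and $v=u_{\lambda\lambda}-u_\lambda$. The functions $u$, $v$ and $v_\lambda$ all solve $z_t+\frac12A^2(z_{\lambda\lambda}-z_\lambda)=0$. The formula for $\Phi_0''-\Phi_0'$ shows that $v$ and all its derivatives are bounded, and that $v_\lambda>0$. For a trigonometric polynomial $f$ and a function $z(t,\lambda)$ that is bounded with bounded derivatives, write
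\[
[f,z]=\EX\int_0^Tf(x_t)z(t,\lambda_t)\,dt.
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
\EX\Phi_0(\lambda_T)=u(0,0)+\tfrac12A^2[q,v].
\end{equation}

Let $e_k(x)=e^{\mathrm ikx}$ for an integer $k\ne0$. We claim that
\begin{equation}\label{eq:mode}
[e_k,z]=\mathrm i\varepsilon c_k[\sigma e_k,z_\lambda]+O(\varepsilon^2),\qquad
c_k=\begin{cases}2/k&\text{in the continuous case},\\ k/(e^{k^2/2}-1)&\text{in the discrete case}.\end{cases}
\end{equation}
In the continuous case, It\^o's formula for the bounded process $e_k(x_t)z(t,\lambda_t)$ gives
\[
-\frac{k^2}{2\varepsilon^2}[e_k,z]+\frac{\mathrm ik}\varepsilon[\sigma e_k,z_\lambda]=O(1),
\]
which is the claim.

In the discrete case, $x$ increases over one step by a standard Gaussian variable $\zeta$, and $\lambda$ increases by $\varepsilon\sigma\zeta-\varepsilon^2\sigma^2/2$. Since $\EX e^{\mathrm ik\zeta}=e^{-k^2/2}$ and $\EX[\zeta e^{\mathrm ik\zeta}]=\mathrm ike^{-k^2/2}$, Taylor's formula gives
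\[
\EX[e_k(x_{t_{j+1}})z(t_{j+1},\lambda_{t_{j+1}})|\cF_{t_j}]
=e^{-k^2/2}e_k(x_{t_j})\big(z+\mathrm ik\varepsilon\sigma(x_{t_j})z_\lambda\big)(t_j,\lambda_{t_j})+O(\varepsilon^2),
\]
where $x_T=W_T/\varepsilon$. Also, by It\^o's formula on each step, $[f,z]=\delta_n\sum_{j<n}\EX[f(x_{t_j})z(t_j,\lambda_{t_j})]+O(\varepsilon^2)$. Take expectations in the last display, multiply by $\delta_n$ and sum over $j$. The result is
\[
[e_k,z]=e^{-k^2/2}\big([e_k,z]+\mathrm ik\varepsilon[\sigma e_k,z_\lambda]\big)+O(\varepsilon^2),
\]
which proves~\eqref{eq:mode}.

By~\eqref{eq:mode}, $[f,z]=\bar f\,[1,z]+O(\varepsilon)$, where $\bar f$ is the mean of $f$ over a period. It\^o's formula for $(T-t)v_\lambda(t,\lambda_t)$, together with $\bar q=0$, then gives
\[
[1,v_\lambda]=Tv_\lambda(0,0)+\tfrac12A^2\big[q,(T-t)(v_{\lambda\lambda\lambda}-v_{\lambda\lambda})\big]=Tv_\lambda(0,0)+O(\varepsilon).
\]
The means of $\sigma\cos x$ and $\sigma\sin2x$ equal $A/2$, and those of $\sigma\cos3x$ and $\sigma\sin4x$ vanish. Taking real and imaginary parts in~\eqref{eq:mode} and substituting in~\eqref{eq:ito}, we get
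\begin{equation}\label{eq:expansion}
\EX\Phi_0(\lambda_T)=u(0,0)+\frac{A^3Tv_\lambda(0,0)}8(2c_1-c_2)\,\varepsilon+O(\varepsilon^2).
\end{equation}
The factor $2c_1-c_2$ equals $3$ in the continuous case. In the discrete case it equals $2/(\sqrt e-1)-2/(e^2-1)<2.8$. Taking $\varepsilon=\sqrt{\delta_n}$ in both cases proves 1).\qed

\subsection{Proof of 2)}

Let $M$ be uniform on $\{-1,1\}$, and let $\jmath(s)=I(M;sM+\zeta)$, where $\zeta$ is an independent standard Gaussian variable. By the I-MMSE formula~\cite{gsv05}, $\jmath'(s)$ equals $s$ times the minimum mean square error in estimating $M$. Thus $\jmath'$ is continuous and positive on $(0,\infty)$, and $\jmath(s)\sim s^2/2$ as $s\to0$.

Our encoder first listens, and then transmits more strongly if the path it has heard is close to a polygon. The logarithm comes from the distance between a Brownian path and its interpolation, as in the lower bound of~\cite{ht24}.

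Let $d_k(\varphi)$ be the distance, in the sup-norm on $[0,T/3]$, from $\varphi$ to the paths that are affine on every step of $\Delta_k$. For an integer $k_0$ to be chosen, set
\[
r_k=\tfrac14\sqrt{\delta_k\log k},\qquad F(\varphi)=\sup_{k\ge k_0}(r_k-d_k(\varphi))_+.
\]
The functional $F$ is $1$-Lipschitz, and $F(\Pi_nB)\ge r_n$ for $n\ge k_0$.

Suppose that $d_k(B)<r_k$. Then $|B-\Pi_kB|<2r_k$ at the midpoints of the first $\lfloor k/3\rfloor$ steps. These differences are independent centered Gaussian variables of variance $\delta_k/4$. For large $k$ we have $\PX(|\zeta|\ge\sqrt{\log k})\ge k^{-2/3}$, and hence
\[
\PX(d_k(B)<r_k)\le\exp(-\lfloor k/3\rfloor k^{-2/3}).
\]
This is summable, so $p_0:=\PX(F(B)>0)$ tends to $0$ as $k_0\to\infty$.

Put $h=\min(\omega,1)$, $\vartheta(t)=(2t/T-1)_+$ and $A=\min(1,L/2,\tau(T)/4)>0$. Define
\[
g(t,m,\varphi)=Am\,\vartheta(t)\big(1+h(F(\varphi))\big).
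\]
Then $|g|\le L$. Condition (B) holds because $h$ is subadditive. Condition (C) holds because $\tau(r)\ge r\tau(T)/T$ for $r\le T$.

Up to time $T/2$ the output is pure noise, and it determines the value of $F$. Given this part of the output, the rest is an antipodal signal of known shape in Gaussian noise. For $n\ge6$ the same is true of the approximated channel, with $T/2$ replaced by $\kappa(T/2)\ge T/3$. Therefore
\begin{align*}
I(M;Y_0^T)&=\EX\,\jmath\big(As_\infty(1+h(F(B)))\big),\\
I(M;Y^{\Delta_n}(\Delta_n))&=\EX\,\jmath\big(As_n(1+h(F(\Pi_nB)))\big).
\end{align*}
Here $s_\infty$ is the $L^2[0,T]$-norm of $\vartheta$, and $s_n=s_\infty+O(\delta_n)$ is the norm of its stepwise average. For large $n$, all arguments of $\jmath$ lie in a fixed compact subinterval of $(0,\infty)$.

On $\{F(B)=0\}$, the difference $h(F(\Pi_nB))-h(F(B))$ is at least $h(r_n)$. Elsewhere it is at least $-\omega(\|B-\Pi_nB\|)$, whose $L^2$-norm is at most $C\omega(\rho_n)$ by~\eqref{eq:osc}. Consequently,
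\[
\err(\Delta_n)\ge c(1-p_0)h(r_n)-C\sqrt{p_0}\,\omega(\rho_n)-C\delta_n,
\]
with $c,C$ independent of $k_0$. Since $r_n/\rho_n\to1/4$, concavity gives $h(r_n)\ge\omega(\rho_n)/5$ for large $n$. Since $\omega$ is concave and not identically zero, $\delta_n=o(\omega(\rho_n))$. Choosing $k_0$ so that $p_0$ is small enough proves 2).\qed

\subsection{Proof of 3)}

With $M$ uniform on $\{-1,1\}$, let
\[
g(t,m)=\frac{m\,\tau(\delta_n)}{2\pi}\sin\frac{2\pi t}{\delta_n}.
\]
Concavity of $\tau$ gives (C), and $|g|\le L$ for large $n$. The input integrates to zero over every step, so $I(M;Y^{\Delta_n}(\Delta_n))=0$. On the other hand, $I(M;Y_0^T)=\jmath\big(\tau(\delta_n)\sqrt{T/2}/(2\pi)\big)\ge c\,\tau(\delta_n)^2$ for large $n$.\qed

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{sec:sampling}

Use the encoders~\eqref{eq:geps}. By the continuous case of~\eqref{eq:expansion}, $I(M;Y_0^T)\to c_0:=u(0,0)$. This limit is positive, because it is the mutual information for the input $AM$.

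Given $M=1$, the output is the diffusion $dY=\sigma(Y/\varepsilon)dt+dB$. Fix $h>0$ and a smooth compactly supported $f$ with $|f|\le1$. Let $P_t$ be the heat semigroup, and put $z(s,y)=\partial_yP_{h-s}f(y)$, so that $|z|\le(h-s)^{-1/2}$. For the diffusion started at $y$, It\^o's formula gives
\[
\EX_yf(Y(h))-P_hf(y)=\EX_y\int_0^h\sigma(Y(s)/\varepsilon)\,z(s,Y(s))\,ds.
\]
For $0<\eta<h$, the interval $[h-\eta,h]$ contributes at most $2L\sqrt\eta$. On $[0,h-\eta]$, the function $z$ and its derivatives have bounds that depend on $\eta$ but not on $f$. Choose a periodic $\chi$ with $\chi''=2\sigma$. It\^o's formula for $\varepsilon^2\chi(Y(s)/\varepsilon)z(s,Y(s))$ shows that $[0,h-\eta]$ contributes at most $C_\eta\varepsilon$.

Let $\varepsilon\to0$ and then $\eta\to0$. The transition kernel over time $h$ converges to the Brownian kernel in total variation, uniformly in $y$. The grid $\Delta$ has finitely many steps, so the total variation distance between the laws of $Y(\Delta)$ given $M=1$ and given $M=0$ tends to zero. For an equiprobable binary message, the mutual information is at most a constant times this distance. Hence $I(M;Y(\Delta))\to0$.\qed

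\end{document}
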